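# Unsupervised learning of lexicographic preferences in polynomial time, for all list lengths at once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a lexicographic preference tree (LP-tree) from a record of chosen alternatives. For trees with a fixed maximum number $k$ of attributes per node, and any number of leaves, we give a polynomial-time learning algorithm. For every $K$ simultaneously, the $K$ best alternatives of the learnt tree contain the next choice with a probability within $\varepsilon$ of that of the best possible list of $K$ alternatives. With $n$ attributes of at most $d$ values and confidence $1-\delta$, the algorithm uses $O((d^k+k\ln n+\ln(1/\delta))/\varepsilon^2)$ examples. This number is necessary even for the much weaker ranking loss studied so far, and even with unlimited computation. The algorithm tolerates adversarially corrupted examples. In contrast, we prove that minimising the empirical mean rank is NP-hard, as conjectured by Fargier, Gimenez, Mengin and Nguyen.

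## 1 Introduction

The catalogue of a configurable product contains exponentially many items, of which a customer can be shown only a few. Choosing those few requires a model of the customers' preferences. Often the only data from which to build it is a sales history: a list of items that were bought, with no record of what was rejected.

Lexicographic preference trees are a standard ordinal model for such catalogues. They compare two items on the most important attributes first, and let both importance and preference depend on the values already examined. Learning lexicographic models from pairwise comparisons has been studied by Schmitt and Martignon [2006], Booth et al. [2010], Liu and Truszczynski [2015] and Bräuning et al. [2017], among others. Fargier et al. [2018] introduced the problem of learning LP-trees from a sales history, assuming that better items are bought at least as often as worse ones. They measure error by the *ranking loss*, the excess expected rank divided by the size of the catalogue, and prove convergence properties of a greedy algorithm.

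The closest work to ours is that of Fargier et al. [2022], who ask how many examples and how much time this problem requires. For trees with at most $l$ leaves and $k$ attributes per node, they bound the sample complexity by
$$O\big(l^2d^{4k}\,(k\ln (d(n+1))+\ln(1/\delta))/\varepsilon^2\big).$$
Their learner minimises the empirical mean rank. They implement it in polynomial time when $l=k=1$ and in exponential time when $l=1$, and they conjecture that the minimisation is NP-hard in general.

This leaves open whether LP-trees can be learnt efficiently at all, since $l$ may be exponential in $n$. It also leaves open whether a learnt tree makes good recommendations. Because of its normalisation, the ranking loss is sensitive only to the first few levels of a tree, whereas the head of the ranking depends on all $n$ attributes.

We answer both questions. Our algorithm runs in time $m(nd)^{O(k)}$ on $m$ examples. From
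$$m=O\big((d^k+k\ln n+\ln(1/\delta))/\varepsilon^2\big)$$
examples, it returns an LP-tree whose top-$K$ list is $\varepsilon$-optimal for every $K$, from one item to the whole catalogue. This implies the same bound on the ranking loss, and on the regret for every other monotone function of the rank with values in $[0,1]$. The number of examples is optimal up to an absolute constant. If a fraction $\gamma$ of the history is corrupted, the loss grows by $O(\gamma\ln(1/\gamma))$, whatever the number of attributes. We also prove the NP-hardness conjecture.

Our criterion is a discrete relative of those used for excess-mass and minimum-volume sets [Polonik, 1995; Scott and Nowak, 2006] and for anomaly ranking [Goix et al., 2015; Clémençon and Thomas, 2018]. The general methods of that literature optimise over a class of candidate sets, and their distribution-free guarantees depend on its VC dimension, which here is at least $n$. We show instead that a lexicographic distribution makes the relevant sets behave like a class of dimension logarithmic in $n$. The other ingredients are a test that certifies a node from low-order marginals, and a rule for choosing nodes under which errors do not accumulate along a branch.

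Section 2 gives the definitions. Sections 3, 4 and 5 develop the three ingredients in turn. Section 6 contains the main theorem and the matching lower bound, and Section 7 the hardness result.

## 2 Background and notations

### 2.1 Combinatorial domain

Let $\mathcal X$ be a set of $n$ attributes, each with between $2$ and $d$ values. For $V\subseteq\mathcal X$, the product of the domains of the attributes in $V$ is written $\underline V$. The *alternatives* are the $N$ elements of $\underline{\mathcal X}$.

A *literal* is a set of the form $\{o: o[X]=x\}$. A *cell* is a nonempty intersection of literals; the whole domain is a cell. A cell *fixes* the attributes of its literals, and the other attributes are *free* in it. If $V$ is a set of attributes free in a cell $C$, the *$V$-blocks* of $C$ are the $|\underline V|$ cells obtained by also fixing $V$. They all have the same size.

All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

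### 2.2 Lexicographic preference trees

We use the definition of Fargier et al. [2022]. Each node of an LP-tree carries a nonempty set $V$ of attributes and a linear order on $\underline V$. An internal node has either one child for each element of $\underline V$, or one child shared by all of them. The labels along each branch partition $\mathcal X$. Two distinct alternatives are compared by descending to the first node on whose label they differ, and using the order at that node.

A tree $\psi$ thus defines a linear order, which we read from best to worst. We write $\operatorname{rank}(\psi,o)\in\{1,\dots,N\}$ for the position of $o$, and $\operatorname{top}_K(\psi)$ for the set of the first $K$ alternatives. For $1\le k\le n$, the class $\mathrm{LPT}^k$ consists of all LP-trees with at most $k$ attributes per node.

Fix a *target* $\varphi\in\mathrm{LPT}^k$. Given a cell $C$ with $|C|>1$, descend $\varphi$ according to $C$ until reaching a node with an attribute free in $C$. Let $\operatorname{root}(C)$ be the set of attributes of that node that are free in $C$. If $|C|=1$, let $\operatorname{root}(C)=\emptyset$. Then $|\operatorname{root}(C)|\le k$, and **the $\operatorname{root}(C)$-blocks of $C$ are intervals of the target order restricted to $C$**.

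The *spine* of $C$ is the sequence $C=H_0\supset H_1\supset\dots\supset H_T$, ending in a singleton, in which $H_t$ is the first $\operatorname{root}(H_{t-1})$-block of $H_{t-1}$. The spine of $\underline{\mathcal X}$, called the *main spine*, follows the branch of the best alternative. If $C$ meets a cell $H_t$ of the main spine, then $C\cap H_0,\dots,C\cap H_t$, with repetitions removed, is the beginning of the spine of $C$.

### 2.3 Learning model

Examples are drawn independently from an unknown distribution $p$ that is non-increasing along the unknown target $\varphi\in\mathrm{LPT}^k$. We call such a distribution *$k$-lexicographic*. The learner receives a sample $\mathcal S$ of $m$ examples, with empirical distribution $\hat p$. The ranking loss of Fargier et al. [2018] is
$$\operatorname{rloss}_p(\psi)=\frac1N\Big(\mathbb E_p[\operatorname{rank}(\psi,\cdot)]-\mathbb E_p[\operatorname{rank}(\varphi,\cdot)]\Big).$$

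**Example 1.** Take $100$ binary attributes and a target with a single branch and one attribute per node. Suppose that every customer buys the best item. Let $\psi$ copy the first ten nodes of the target and reverse all the other local preferences. Its ranking loss is below $0.001$, yet it puts the only item ever bought at rank $2^{90}$.

We therefore use a more demanding loss.

**Definition 1.** The *top-list loss* of $\psi$ is
$$\operatorname{tloss}_p(\psi)=\max_{1\le K\le N}\Big(\max_{|A|=K}p(A)-p(\operatorname{top}_K(\psi))\Big).$$

The inner maximum is attained by $\operatorname{top}_K(\varphi)$. In Example 1 the top-list loss is $1$.

**Proposition 1.** *For every non-increasing $u:\{1,\dots,N\}\to[0,1]$,*
$$\mathbb E_p[u(\operatorname{rank}(\varphi,\cdot))]-\mathbb E_p[u(\operatorname{rank}(\psi,\cdot))]\le\operatorname{tloss}_p(\psi).$$
*In particular, $\operatorname{rloss}_p(\psi)\le\operatorname{tloss}_p(\psi)$.*

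*Proof.* Write $u(r)=u(N)+\sum_{K<N}(u(K)-u(K+1))\mathbf 1[r\le K]$. The coefficients of the indicators are nonnegative and sum to at most $1$. For the ranking loss, take $u(r)=1-r/N$. ∎

The top-list loss thus also controls the reciprocal rank and the discounted gain $1/\log_2(1+r)$.

## 3 Estimating the probabilities of cells

A learner that builds a branch of depth $n$ must estimate the probabilities of cells that have many literals and are chosen after seeing the sample. For general distributions this takes $\Omega(n)$ examples. For instance, under the uniform distribution on the unit vectors of $\{0,1\}^n$, the smallest cell containing the sample has empirical probability $1$ and true probability at most $m/n$. Lexicographic distributions behave differently, for the following reason.

**Proposition 2.** *Let $H$ be on the spine of a cell $C$.*

*(a) If a cell $D\subseteq C$ fixes at least $r$ attributes that are free in $H$, then $p(D\setminus H)\le2^{1-r}p(C)$.*

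*(b) If $\ell$ is a literal on an attribute free in $H$, then $p(C\setminus H)\le4\,p(C\setminus\ell)$.*

*Proof.* On $C$, the function $p$ is a nonnegative combination of indicators of initial intervals. Both inequalities are linear in $p$, so it suffices to treat the counting measure of an initial interval $A$ of $C$.

If $A\subseteq H$, both left sides vanish. Otherwise $H_s\subsetneq A\subseteq H_{s-1}$ for some spine cell $H_s\supseteq H$. Then $A$ contains $j\ge1$ whole $\operatorname{root}(H_{s-1})$-blocks of $H_{s-1}$ and is covered by at most $j+1\le2j$ of them. An attribute free in $H$ is free in each of these blocks. Hence
$$|A\cap D|\le 2j|H_s|2^{-r}\le2^{1-r}|A|,\qquad |A\setminus\ell|\ge j|H_s|/2\ge|A|/4.\qquad∎$$

Call a set *simple* if it is a Boolean combination of at most six sets, each of which either is a cell or depends on at most $k$ attributes. Put
$$\Gamma=d^k+k\ln n+\ln(1/\delta).$$

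**Proposition 3.** *There is a constant $c_0$ with the following property. If $0<\eta\le1$ and $m\ge c_0\Gamma/\eta^2$, then with probability at least $1-\delta$ every simple set $G$ satisfies*
$$|\hat p(G)-p(G)|\le\tfrac1{20}\big(\eta\,p(G)^{1/3}+\eta^{3/2}\big).$$

*Proof.* We approximate every cell by cells with few literals, and then use chaining with brackets, a standard technique [Ossiander, 1987].

*Approximating a cell.* Let $H_0\supset\dots\supset H_T=\{o^*\}$ be the main spine, and let $V_t=\operatorname{root}(H_{t-1})$. List the attributes with those of $V_1$ first, then those of $V_2$, and so on. Order the literals of a cell $C$ accordingly. For $r\ge0$, let $C^r$ be the cell that keeps

- the last $r+k$ literals of $C$, or all of them if there are fewer, and
- the first literal of $C$ that $o^*$ violates, if there is one.

Thus $C^0\supseteq C^1\supseteq\dots\supseteq C$. Suppose $C^r\ne C$, and let the last dropped literal have its attribute in $V_t$. We claim that
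$$C^r\setminus C\subseteq C^r\setminus H_t\qquad\text{and}\qquad p(C^r\setminus H_t)\le2^{-r}.\tag{1}$$

For the inclusion, let $o\in C^r\cap H_t$. It agrees with $o^*$ on $V_1\cup\dots\cup V_t$. If $o$ violated a dropped literal, so would $o^*$. The first literal violated by $o^*$ would then have its attribute in $V_1\cup\dots\cup V_t$, and $o$ would violate it too. But that literal is kept, so $o\in C$.

For the bound, at most $k-1$ of the last $r+k$ literals have their attribute in $V_t$, and the others come after $V_t$. So $C^r$ fixes at least $r+1$ attributes free in $H_t$, and Proposition 2(a) applies.

*A union bound.* For each simple set $G$, fix a representation. Let $G^r$ be obtained by replacing each cell $C$ in it with $C^r$. Let $R^r$ be the union of the sets $C^r\setminus H_t$ given by (1) for the cells that change. Then $p(R^r)\le6\cdot2^{-r}$, and the sets $G$, $G^r$ and $G^{r+1}$ coincide outside $R^r$.

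Let $\mathcal F_r$ consist of all the sets $G^r$, $G^r\setminus G^{r+1}$, $G^{r+1}\setminus G^r$ and $R^r$, as $G$ varies. This family does not depend on the sample. Each member is determined by $O(r+k)$ literals, at most six indices $t$, at most six sets depending on at most $k$ attributes, and $O(1)$ further bits. There are at most $n^k2^{d^k}$ sets depending on at most $k$ attributes, and $k\ln(nd+1)=O(\Gamma)$. Hence, for a constant $c_1$,
$$\ln\big(2^{r+2}|\mathcal F_r|/\delta\big)\le c_1(r+1)\Gamma.$$

Write $\Delta=\hat p-p$. Bernstein's inequality says that a fixed set $F$ satisfies $|\Delta(F)|\le\sqrt{2p(F)x/m}+x/m$ with probability at least $1-2\exp(-x)$. Put $\alpha^2=2c_1\Gamma/m$; we may assume $\alpha\le1$. With probability at least $1-\delta$,
$$|\Delta(F)|\le\alpha\sqrt{(r+1)p(F)}+\alpha^2(r+1)\qquad\text{for all }r\ge0,\ F\in\mathcal F_r.$$

*Chaining.* Choose the integer $b\ge0$ with $\alpha^2/2<2^{-b}\le\alpha^2$. If $r\le b$, $F\in\mathcal F_r$ and $p(F)\le7\cdot2^{-r}$, the last bound gives
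$$|\Delta(F)|=O\big(\alpha(r+1)2^{-r/2}\big)=O(\alpha2^{-r/3}).\tag{2}$$
Given $G$, let $a$ be the largest integer in $[0,b]$ with $p(G)\le2^{-a}$. Then
$$|\Delta(G)|\le|\Delta(G^a)|+\sum_{r=a}^{b-1}\Big(|\Delta(G^r\setminus G^{r+1})|+|\Delta(G^{r+1}\setminus G^r)|\Big)+|\Delta(R^b)|+2p(R^b).$$
Estimate (2) applies to each deviation on the right, and $p(R^b)\le6\alpha2^{-b/2}$. Since $2^{-a}\le2p(G)+\alpha^2$, we obtain
$$|\Delta(G)|=O(\alpha2^{-a/3})=O\big(\alpha\,p(G)^{1/3}+\alpha^{3/2}\big).$$
Taking $c_0$ large makes $\alpha/\eta$ as small as required. ∎

The next two sections use only the following property of the sample.

**Definition 2.** Let $0<\eta\le1$ and $\eta^{3/2}\le\tau\le1/2$, and put
$$e(x)=\eta x^{1/3}+\tau.$$
The distribution $\hat p$ is *accurate* if $|\hat p(G)-p(G)|\le e(p(G))/20$ for every simple set $G$.

From $\eta\le\tau^{2/3}$ we get $e(x)\le(x+5\tau)/3$ and
$$e(8x+\tau)\le2e(x).\tag{3}$$
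Consequently, if $\hat p$ is accurate and $G$ is simple,
$$|\hat p(G)-p(G)|\le\frac{p(G)+\tau}{10},\qquad \tfrac12\,e(p(G))\le e(\hat p(G))\le2\,e(p(G)).\tag{4}$$

## 4 Testing a node

The marginal distribution on a set of attributes tells us how to order their values. It does not tell us whether the set deserves to be at the root.

**Example 2.** Give the alternatives $000,001,\dots,111$ probabilities proportional to $8,7,\dots,1$. The marginal of $X_2$ favours $0$. But a tree with $X_2$ at its root then puts the cell $10*$, of weight $7$, before the cell $01*$, of weight $11$. The mistake becomes visible once $X_1$ is examined as well.

We show that examining at most $k$ further attributes is always enough.

**Definition 3.** A *split* of a cell $C$ is a set $V$ of at most $k$ attributes free in $C$, nonempty unless $|C|=1$. Its blocks $C_1,\dots,C_s$ are the $V$-blocks of $C$, numbered by non-increasing $\hat p$, with ties broken by a fixed rule. Put $B_j=C_1\cup\dots\cup C_j$. The *defect* of the split is
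$$\rho=\max\{p(A)-p(B_j):\ 1\le j\le s,\ A\subseteq C,\ |A|=|B_j|\}.$$

Taking $A=(B_j\setminus Q)\cup P$ shows that
$$p(P)-p(Q)\le\rho\qquad\text{whenever }P\subseteq C\setminus B_j,\ Q\subseteq B_j,\ |P|=|Q|.\tag{5}$$

To estimate the defect, consider every choice of

- a cell $E$ obtained from $C$ by fixing a subset of $V$,
- a set $W$ of at most $k$ attributes free in $E$, possibly empty, and
- a $W$-block $F$ of $E$.

Let $i_1<\dots<i_g$ be the indices of the blocks $C_i$ that meet $F$. Each choice gives *test pairs* $(P,Q)$ of two types.

**Type 1.** Here $P=C\setminus B_j$ for some $1\le j<s$. The set $Q$ has size $|P|$ and is a union of pieces of three kinds: blocks $C_i$ disjoint from $E$, $W$-blocks of $E$ other than $F$, and sets $F\cap C_i$.

**Type 2.** Here $P=F\setminus C_{i_1}$ and $Q=F'\setminus C_{i_g}$, where $F'$ is a $W$-block of $E$ with the same values as $F$ on $W\cap V$. Note that $F$ and $F'$ meet the same blocks $C_i$.

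In every test pair, $P$ and $Q$ are simple, $|P|=|Q|$, and $P\subseteq C\setminus C_1$. Define
$$\rho'=\max_{(P,Q)}\big(p(P)-p(Q)\big)_+,\qquad\hat\rho=\max_{(P,Q)}\big(\hat p(P)-\hat p(Q)\big)_+,$$
where the maxima range over test pairs and $x_+=\max(x,0)$.

**Proposition 4.** *Every split satisfies $\rho\le2\rho'$.*

*Proof.* Fix $j<s$; the case $j=s$ contributes zero. Let $A$ consist of the first $|B_j|$ elements of $C$ in the target order, and let $z$ be the last of them. We must show that $p(A)-p(B_j)\le2\rho'$.

Start with $E=C$. While $|E|>1$ and $\operatorname{root}(E)\subseteq V$, replace $E$ with its $\operatorname{root}(E)$-block containing $z$. At the end, $E$ is an interval of $C$, and the part of $C$ before $E$ is a union of blocks $C_i$. Let $W=\operatorname{root}(E)$, and let $F$ be the $W$-block of $E$ containing $z$.

The set $A\setminus F$ is a union of blocks $C_i$ disjoint from $E$ and of $W$-blocks of $E$. Both $A\setminus F$ and $B_j$ are therefore unions of $(V\cup W)$-blocks of $C$. The sets $a_l=F\cap C_{i_l}$, for $1\le l\le g$, are such blocks too. It follows that $|A\cap F|=h|a_1|$ for an integer $1\le h\le g$. Put
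$$Y=a_1\cup\dots\cup a_h,\qquad A'=(A\setminus F)\cup Y.$$
The pair $(C\setminus B_j,\,C\setminus A')$ is of type 1, so $p(A')-p(B_j)\le\rho'$. It remains to prove that $p(A\cap F)-p(Y)\le\rho'$.

This is clear if $h=g$. Otherwise $|E|>1$, so $W\not\subseteq V$. Hence there is a $W$-block $F'\ne F$ of $E$ with the same values as $F$ on $W\cap V$. Put $a'_l=F'\cap C_{i_l}$. The sets $F$ and $F'$ are disjoint intervals of $C$.

Suppose that $F$ precedes $F'$. The function $f=p-\min_Fp$ is nonnegative on $F$ and nonpositive on $F'$. Writing $f(\cdot)$ for its sum over a set, and using $a_1\subseteq Y$,
$$p(A\cap F)-p(Y)=f(A\cap F)-f(Y)\le f(F\setminus a_1)\le p(F\setminus a_1)-p(F'\setminus a'_g).$$

Suppose that $F'$ precedes $F$. Now $f=\max_Fp-p$ is nonnegative on $F$ and nonpositive on $F'$. Using $Y\subseteq F\setminus a_g$,
$$p(A\cap F)-p(Y)=f(Y)-f(A\cap F)\le f(F\setminus a_g)\le p(F'\setminus a'_1)-p(F\setminus a_g).$$

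In both cases the last difference comes from a pair of type 2, so it is at most $\rho'$. ∎

**Definition 4.** Put $\hat\mu=\hat p(C\setminus C_1)$. The split *passes* if

1. $\hat\rho\le4e(\hat\mu)$, and
2. $\hat\mu\le5\hat p(C\setminus\ell)+\tau$ for every literal $\ell$ on an attribute free in $C_1$.

The second condition forces a split to be very precise if it leaves a nearly constant attribute free.

**Proposition 5.** *Suppose that $\hat p$ is accurate, and let $C$ be any cell.*

*(a) The split $\operatorname{root}(C)$ passes.*

*(b) A split that passes has defect $\rho\le24\,e(p(C))$. Moreover, $\rho\le48\,e(p(C\setminus\ell))$ for every literal $\ell$ on an attribute free in $C_1$.*

*Proof.* For any split, put $\mu=p(C\setminus C_1)$. We first show that
$$|\hat\rho-\rho'|\le e(\mu).\tag{6}$$
A test pair has $p(P)\le\mu$. If $p(Q)>2\mu+\tau$, then $p(P)-p(Q)$ is negative, and so is $\hat p(P)-\hat p(Q)$ by (4). Otherwise, accuracy and (3) show that these two differences are within $3e(\mu)/20$ of each other. This proves (6).

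(a) Let $V=\operatorname{root}(C)$, and let $C_1^*,\dots,C_s^*$ be its blocks in the target order. For $\ell$ as in condition 2, Proposition 2(b) and (4) give
$$\hat\mu\le\hat p(C\setminus C_1^*)\le4.4\,p(C\setminus\ell)+0.1\tau\le5\hat p(C\setminus\ell)+\tau.$$

For condition 1, define a function $p'$ on $C$ as follows. For $o\in C_i$, let $p'(o)=p(o')$, where $o'$ is the element of $C_i^*$ that agrees with $o$ outside $V$. Every value of $p'$ on $C_i$ is at least every value on $C_{i+1}$. Hence $p'(P)\le p'(Q)$ for all test pairs. Indeed, in type 1 the set $P$ is a $p'$-lightest set of its size. In type 2 we can compare $F\cap C_{i_{l+1}}$ with $F'\cap C_{i_l}$ for each $l<g$.

The blocks are intervals of the target order, so $p-p'$ has constant sign on each block. Therefore
$$\rho'\le\sum_{o\in C}|p(o)-p'(o)|=\sum_{i\in I}|p(C_i)-p(C_i^*)|,$$
where $I=\{2,\dots,s\}$ if $C_1=C_1^*$, and $I=\{1,\dots,s\}$ otherwise. In the latter case $p(C_1)\le p(C_1^*)\le\mu$. So in both cases the blocks indexed by $I$ have total probability at most $2\mu$.

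Sorting two vectors does not increase their $\ell_1$ distance. The vector $(\hat p(C_i))_{i\in I}$ is already sorted, and sorting $(p(C_i))_{i\in I}$ gives $(p(C_i^*))_{i\in I}$. The triangle inequality thus yields
$$\rho'\le2\sum_{i\in I}|\hat p(C_i)-p(C_i)|\le\tfrac4{20}\,e(2\mu)\le e(\mu).$$
For the middle step, group the blocks by the sign of $\hat p(C_i)-p(C_i)$ and apply accuracy to the two unions. By (6) and (4), $\hat\rho\le2e(\mu)\le4e(\hat\mu)$.

(b) Proposition 4, (6) and (4) give $\rho\le2(4e(\hat\mu)+e(\mu))\le12e(\hat\mu)$. Now $e(\hat\mu)\le2e(p(C))$ by (4). Also, condition 2, (3) and (4) give $e(\hat\mu)\le2e(\hat p(C\setminus\ell))\le4e(p(C\setminus\ell))$. ∎

## 5 Building the tree

Each passing split has defect $O(\eta+\tau)$, but adding these bounds along a branch would lose a factor $n$. To avoid this, we allow many nearly constant attributes to be fixed in one step, and always take the step that shrinks the current cell the most.

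### 5.1 Fixing many attributes at once

We collect the literals that almost all the examples satisfy, as in the classical algorithm for learning conjunctions [Valiant, 1984; Kearns and Li, 1993].

Let $C$ be a cell with $\hat p(C)>20\tau$. Let $\Lambda(C)$ be the set of literals $\ell$, on attributes free in $C$, such that $\hat p(C\setminus\ell)\le2\tau$. They are on distinct attributes, since otherwise $\hat p(C)\le4\tau$. For a set $U$ of at most $k$ attributes, let $C[U]$ be the intersection of $C$ with the literals of $\Lambda(C)$ whose attributes are not in $U$.

**Definition 5.** A *core* of $C$ is either $C$ itself or a cell $C[U]$ with $\hat p(C\setminus C[U])\le20\tau$.

**Proposition 6.** *Suppose that $\hat p$ is accurate and $\hat p(C)>20\tau$. If $H$ is on the main spine and $p(C\setminus H)\le\tau$, then some core of $C$ is contained in $H$.*

*Proof.* By (4), $p(C)>18\tau$. So $C\cap H$ is nonempty and lies on the spine of $C$. Again by (4), every literal of $H$ on an attribute free in $C$ belongs to $\Lambda(C)$. If $\Lambda(C)$ has no other member, then $C[\emptyset]=C\cap H$ is a core.

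Otherwise, some member of $\Lambda(C)$ is on an attribute free in $C\cap H$. Let $H'$ be the last cell on the spine of $C$ in which the attribute of some member of $\Lambda(C)$ is still free, and let $U=\operatorname{root}(H')$. Then $H'\subseteq C\cap H$. So $U$ contains no attribute fixed by $H$, and $C[U]\subseteq H$.

By (4), every $\ell\in\Lambda(C)$ has $p(C\setminus\ell)\le3\tau$. Proposition 2(b) gives $p(C\setminus H')\le12\tau$, and hence $p(H')>6\tau$.

By the choice of $H'$, each literal that $C[U]$ adds to $C$ is on an attribute fixed in $H'$. Such a literal either contains $H'$ or is disjoint from it, and the second case would give $p(H')\le3\tau$. Therefore $H'\subseteq C[U]$. We conclude that $p(C\setminus C[U])\le12\tau$, and (4) shows that $C[U]$ is a core. ∎

### 5.2 The algorithm

The *default tree* of a cell has a single branch, which lists the free attributes and their values in a fixed order.

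> **Algorithm 1.** $\operatorname{Learn}(C)$
>
> Input: a cell $C$, the sample $\mathcal S$, and parameters $k,\eta,\tau$.
>
> 1. If $|C|=1$ or $\hat p(C)\le20\tau$, return the default tree of $C$.
> 2. Among all pairs $(C',V)$, where $C'$ is a core of $C$ and $V$ is a split of $C'$ that passes, choose one with the smallest block size $|C'|/|\underline V|$. If there is none, return the default tree.
> 3. Create a chain of nodes, one for each literal that $C'$ adds to $C$. Each prefers the value of its literal and has default trees below its other values.
> 4. If $V\ne\emptyset$, end the chain with a node labelled $V$ that orders the blocks of the split as $C'_1,\dots,C'_s$. Order each block $C'_i$ by $\operatorname{Learn}(C'_i)$.

Let $\psi=\operatorname{Learn}(\underline{\mathcal X})$. This tree belongs to $\mathrm{LPT}^k$. A call that reaches step 4 ranks the blocks $C'_1,\dots,C'_s$ first, and the *remainder* $C\setminus C'$ last. Each block has size at most $|C|/2$.

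**Proposition 7.** *If $\hat p$ is accurate, then $\operatorname{tloss}_p(\psi)=O(\eta+\tau\ln(1/\tau))$.*

*Proof.* By Proposition 5(a), step 2 always finds a pair. Put $h=\lceil\log_2(1/\tau)\rceil$ and
$$\Sigma=\sum_{r=0}^he(2^{1-r})=O(\eta+\tau\ln(1/\tau)).$$
Fix $1\le K<N$, and let $A=\operatorname{top}_K(\varphi)$ and $\hat A=\operatorname{top}_K(\psi)$. We show that $p(A)-p(\hat A)=O(\Sigma)$.

*Charging the loss to calls.* Let $z$ have rank $K+1$ in $\psi$. Let $\underline{\mathcal X}=Z_0\supset Z_1\supset\dots\supset Z_q$ be the cells containing $z$ on which Learn is called. For $j<q$, let $\rho_j$ be the defect of the split chosen in the call on $Z_j$.

Match $A\setminus\hat A$ with $\hat A\setminus A$ by any bijection. Give a matched pair $(x,y)$, with $x\in A$ and $y\in\hat A$, the weight $p(x)-p(y)\ge0$. In $\psi$, the alternative $y$ precedes $z$ and $x$ does not. Charge the pair to the last $Z_j$ that contains both, and let $w_j$ be the total weight charged to $Z_j$. Then
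$$p(A)-p(\hat A)=\sum_{j=0}^qw_j.$$

By (4), every remainder has probability at most $23\tau$, and so does every non-singleton cell handled in step 1. Either $Z_q$ is handled in step 1, or $z$ lies in its remainder, and then so does the $x$ of every pair charged to it. Hence $w_q\le23\tau$.

For $j<q$, let $C'$ be the chosen core and write $Z_{j+1}=C'_b$. A pair charged to $Z_j$ is of one of three kinds:

- $x$ lies in the remainder;
- $x\in C'\setminus B_b$ and $y\in B_b$;
- $x\in C'_b$ and $y\in B_{b-1}$.

Applying (5) to the last two kinds, and then Proposition 5(b), gives
$$w_j\le2\rho_j+23\tau\le71\,e(p(Z_j)).\tag{7}$$

Let $i$ be the largest index with $|Z_i|>K$. A block that is not the first of its split is preceded in $\psi$ by a block of the same size. Only $K$ alternatives precede $z$, so each of $Z_1,\dots,Z_i$ is a first block. These cells are thus initial intervals of $\psi$, and they contain $\hat A$. If $i<q$, then $Z_{i+1}$ is not a first block, since it has at most $K$ elements and contains $z$.

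*The calls with $j\ge i$.* We have $w_i\le71e(1)$. Consider $j=i+1+r\le q$ with $r\ge0$. Then $Z_j\subseteq Z_{i+1}$ and $|Z_j|\le2^{-r}|Z_{i+1}|$. In the call on $Z_i$, the $|Z_j|$ least probable elements of the first block have total probability at most $2^{-r}$. Comparing them with $Z_j$ by (5) gives
$$p(Z_j)\le2^{-r}+\rho_i\le2^{-r}+24e(1).$$

Let $r_0$ be the least $r\ge0$ with $2^{-r}\le e(1)$; then $r_0\le h$. For $r<r_0$ we have $p(Z_j)\le25\cdot2^{-r}$, so $w_j=O(e(2^{-r}))$. All pairs charged to later calls lie in $Z_{i+1+r_0}$, so together they weigh at most $25e(1)$. Hence $\sum_{j\ge i}w_j=O(\Sigma)$.

*The calls with $j<i$.* Choose $t$ such that the main spine has $|H_t|\le K<|H_{t-1}|$, and put $H=H_{t-1}$. Then $A\subseteq H$. We claim that
$$p(Z_j\setminus H)>\tau\qquad\text{for all }j<i.\tag{8}$$

Suppose not. Proposition 6 gives a core $C'\subseteq H$ of $Z_j$, and the split $\operatorname{root}(C')$ passes. Either $C'$ already fixes all of $\operatorname{root}(H)$, or $\operatorname{root}(C')$ consists of the attributes of $\operatorname{root}(H)$ that are still free. In both cases the blocks of this split fix every attribute fixed by $H_t$, so they have size at most $K$. Step 2 then forces $|Z_{j+1}|\le K$, contrary to $j<i$. This proves (8).

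Let $r_j$ be the number of attributes fixed in $Z_j$ and free in $H$. This sequence is non-decreasing. By (8) and Proposition 2(a),
$$\tau<p(Z_j\setminus H)\le2^{1-r_j}\qquad(j<i),$$
so $r_j\le h$ for $j<i$.

For $j<i$, every pair has $x\in H$ and $y\in Z_{j+1}$. So $w_j=0$ unless $H\cap Z_{j+1}\ne H\cap Z_j$. Among the indices where these two sets differ, set aside $j=i-1$ and the index, if there is one, at which the intersection becomes empty. These cost $O(e(1))$ by (7). Each remaining index $j$ has two properties.

First, $H\cap Z_{j+1}$ is a cell strictly contained in $H\cap Z_j$, so $r_{j+1}>r_j$.

Second, $Z_{j+1}$ meets $H$ but, by (8), is not contained in it. Some literal $\ell$ of $H$ is therefore on an attribute free in $Z_{j+1}$. The chosen core $C'$ satisfies $C'\setminus\ell\subseteq Z_j\setminus H$, so Proposition 5(b) gives $\rho_j\le48e(2^{1-r_j})$. By (7), $w_j=O(e(2^{1-r_j}))$.

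By the first property, the values $r_j$ at the remaining indices are distinct elements of $\{0,\dots,h\}$. Hence $\sum_{j<i}w_j=O(\Sigma)$. ∎

## 6 Time and sample complexity

A sample is *$\gamma$-corrupted* if it is obtained from $m$ independent draws from $p$ by replacing at most $\gamma m$ of them. The replacements may depend on $p$ and on all the draws. The model of Section 2.3 is the case $\gamma=0$, where we read $\gamma\ln(1/\gamma)$ as $0$.

**Theorem 8.** *There is an absolute constant $c$ with the following property. Let $\varepsilon,\delta\in(0,1/2]$ and $\gamma\in[0,1/2]$, and let $p$ be any $k$-lexicographic distribution. Run Algorithm 1, with suitable $\eta$ and $\tau$ depending only on $\varepsilon$ and $\gamma$, on a $\gamma$-corrupted sample of size*
$$m\ge c\,\frac{d^k+k\ln n+\ln(1/\delta)}{\varepsilon^2}.$$
*It returns a tree $\psi\in\mathrm{LPT}^k$ after $m(nd)^{O(k)}$ arithmetic operations, and with probability at least $1-\delta$,*
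$$\operatorname{rloss}_p(\psi)\le\operatorname{tloss}_p(\psi)\le\varepsilon+c\,\gamma\ln(1/\gamma).$$

*Proof.* We may assume $\gamma\le1/80$, since otherwise the loss bound is trivial for large $c$. Let $\eta\le1/4$ be a small constant multiple of $\varepsilon$, and put $\tau=\eta^{3/2}+20\gamma\le1/2$.

Corruption changes each empirical probability by at most $\gamma$. By Proposition 3, $\hat p$ is therefore accurate with probability at least $1-\delta$. Since $\tau\ln(1/\tau)=O(\eta+\gamma\ln(1/\gamma))$, Propositions 1 and 7 give the loss bound.

For the running time, each call examines $(nd)^{O(k)}$ choices of the core and of $V,E,W,F,F'$ and $j$. For pairs of type 1 we need only a set $Q$ of least empirical probability. Pieces of the same kind have the same size, and there are at most $d^k$ of each kind. We can therefore enumerate how many pieces of each kind $Q$ uses, and take the lightest ones.

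A call that goes beyond step 1 has at least one example in its cell. It costs $(nd)^{O(k)}$ operations per such example, including the cost of the default trees that it and its children create. Calls at the same depth have disjoint cells, and the depth is at most $n$. ∎

The guarantee also survives when the customers follow the model only approximately.

**Corollary 9.** *Let the examples be drawn independently from a distribution $p_0$ within total variation distance $\gamma\le1/8$ of a $k$-lexicographic distribution. With the time and sample size of Theorem 8, one obtains $\operatorname{tloss}_{p_0}(\psi)=O(\varepsilon+\gamma\ln(1/\gamma))$ with probability at least $1-2\delta$.*

*Proof.* Couple each draw from $p_0$ with a draw from the lexicographic distribution $p$, so that they differ with probability at most $\gamma$. By Bernstein's inequality, with probability at least $1-\delta$ at most $2\gamma m+2\ln(2/\delta)\le(2\gamma+\varepsilon^2)m$ draws differ. Apply Theorem 8 with corruption level $2\gamma+\varepsilon^2$, and use $\operatorname{tloss}_{p_0}\le\operatorname{tloss}_p+2\gamma$. ∎

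A standard packing argument shows that fewer examples cannot suffice, even for the ranking loss.

**Proposition 10.** *Let $\varepsilon\le2^{-11}$ and $\delta\le1/8$. Consider a learner that may use any amount of time and output any linear order. Suppose that, from $m$ uncorrupted examples, it achieves ranking loss at most $\varepsilon$ with probability at least $1-\delta$, for every $k$-lexicographic distribution over $n$ attributes with at most $d$ values. Then $m=\Omega(\Gamma/\varepsilon^2)$.*

*Proof.* Let $\mathcal A$ be a family of at least two sets of size $N/2$, each depending on at most $k$ attributes, with pairwise symmetric differences of size at least $N/8$. Put $\beta=1024\varepsilon\le1/2$. For $A\in\mathcal A$, let $p_A$ equal $(1+\beta)/N$ on $A$ and $(1-\beta)/N$ elsewhere. This distribution is $k$-lexicographic: put the attributes on which $A$ depends at the root.

If the first half of an order misses $x$ elements of $A$, there are at least $x^2$ pairs in which a non-member precedes a member. The ranking loss is then at least $2\beta x^2/N^2$. A loss of at most $\varepsilon$ thus gives $x<N/32$, which determines $A$ within $\mathcal A$.

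The Kullback–Leibler divergence between any two of these distributions is at most their $\chi^2$ divergence, which is at most $8\beta^2$. Fano's inequality and the two-point testing bound [Tsybakov, 2009, Chapter 2] give
$$8\beta^2m\ge(1-\delta)\ln|\mathcal A|-\ln2,\qquad8\beta^2m\ge\ln\frac1{4\delta}.$$
Hence $m=\Omega((\ln|\mathcal A|+\ln(1/\delta))/\varepsilon^2)$.

We use two families. For the first, take a set $V$ of $k$ attributes, one with $2\lfloor d/2\rfloor$ values and the others with $d$ values. Greedily packing half-size subsets of $\underline V$ gives $\ln|\mathcal A|=\Omega(d^k)$. For the second, take binary attributes, and the parities of $k$ attributes together with their complements. This gives $\ln|\mathcal A|\ge k\ln(n/k)$. Finally, $k\ln n\le k\ln(n/k)+d^k$. ∎

## 7 Minimising the empirical mean rank

Algorithm 1 does not look for the tree of least empirical mean rank. That problem is hard, as Fargier et al. [2022] conjectured.

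**Theorem 11.** *Computing a tree in $\mathrm{LPT}^1$ of least empirical mean rank on a given sample is NP-hard, even when all attributes are binary.*

*Proof.* We reduce from the problem of deciding whether a graph on $\nu$ vertices has a clique of size $\kappa<\nu$ [Karp, 1972]. Create a binary attribute for each singleton $\{v\}$ and each edge $\{u,v\}$. The sample contains two copies of the all-zero alternative $\mathbf 0$ and, for each vertex $v$, the alternative $o_v$ with $o_v[a]=1$ exactly when $v\in a$.

Let the *cost* of a tree $\psi$ be $\sum_{o\in\mathcal S}(\operatorname{rank}(\psi,o)-1)$. By the rank decomposition of Lang et al. [2018], an example contributes $2^{n-1-h}$ for each node of depth $h$ on its branch at which it takes the less preferred value. The root has depth $0$.

For an enumeration $v_1,\dots,v_\nu$ of the vertices, let $g_i$ be the number of attributes contained in $\{v_1,\dots,v_i\}$, and put
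$$f=\sum_{i=0}^{\nu-1}2^{\,n-1-g_i}.$$
We claim that the least cost equals the least value of $f$.

Given an enumeration, let the branch of $\mathbf 0$ list, for each $i$ in turn, the singleton $\{v_i\}$ followed by the edges from $v_i$ to earlier vertices. All these nodes prefer $0$. The example $o_{v_{i+1}}$ leaves this branch alone, at depth $g_i$. Give it a subtree that ranks it first. The cost of this tree is $f$.

Conversely, given a tree, enumerate the vertices by the depth at which $o_v$ first differs from $\mathbf 0$ along the branch of $\mathbf 0$. Suppose this depth is $h$ for $v_{i+1}$. Each of the $h$ attributes above that node contains only vertices whose examples have already differed from $\mathbf 0$. So $h\le g_i$.

At most two examples first differ from $\mathbf 0$ at any one node. If the node prefers $0$, each of them contributes $2^{n-1-h}$ there. If it prefers $1$, each of the two copies of $\mathbf 0$ does. The cost is therefore at least $f$, which proves the claim.

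The sequence $g_i$ is strictly increasing. Also $g_i\le i(i+1)/2$, with equality exactly when $v_1,\dots,v_i$ form a clique. Put
$$\theta=2^{n-1}\Big(\sum_{i=0}^{\kappa-1}2^{-i(i+1)/2}+2\cdot2^{-\kappa(\kappa+1)/2}\Big).$$
If there is a clique of size $\kappa$, listing it first gives $f<\theta$, by comparing the terms with $i\ge\kappa$ with a geometric series. If there is none, every enumeration has $g_\kappa\le\kappa(\kappa+1)/2-1$, and so $f\ge\theta$. The least cost thus decides whether the clique exists. ∎

## 8 Conclusion

For fixed $k$, LP-trees of any size can be learnt from chosen alternatives in polynomial time, although exact minimisation of the empirical mean rank is NP-hard. The sample complexity is $\Theta((d^k+k\ln n+\ln(1/\delta))/\varepsilon^2)$ for both the ranking loss and the top-list loss. Asking for near-optimal lists of every length therefore costs only a constant factor in examples.

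We have not optimised the constants or the exponent of the running time. Two questions seem worth pursuing. One is whether the factor $\ln(1/\gamma)$ can be removed by an efficient algorithm. The other is whether comparable guarantees hold when the history mixes several groups of customers, each with its own tree.
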